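\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Kum}{{}_1F_1}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{\bf Recovering a distribution from its spherical depth:\\
DCOPS in finite and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the spherical depth (DCOPS) determines the distribution of the data. In $\R^k$ the answer is negative for every $k\ge2$: there are smooth densities, arbitrarily close to the normal one and with any prescribed number of moments, for which $X$ and $-X$ have different laws and the same depth at every point. Functional data behave in the opposite way. On an infinite dimensional Hilbert space, DCOPS singles out among all probability measures every law that has bounded marginal densities in arbitrarily high dimension, every law with an exponential moment, and every discrete law. We also give two explicit planar densities with Gaussian tails whose depths coincide in the plane and differ once the plane is placed in $\R^3$.
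\end{abstract}

\section{Introduction}

A depth function summarizes a distribution by assigning a degree of centrality to each point of the sample space. Since the half--space depth of \cite{tukey} and the simplicial depth of \cite{liu90}, such summaries have often been used in place of the distribution function. The DD--plot of \cite{liu99}, for example, compares two populations by plotting one depth against the other. To the usual requirements on a depth (see \cite{zuo}), these procedures add the following one.
\begin{itemize}
\item[C)] \textit{Characterization.} Two distributions with the same depth function are equal.
\end{itemize}
For the half--space depth, C) holds among empirical measures \cite{struyf}. The general case was a long--standing conjecture (see \cite{nsw}, Section 8), which Nagy \cite{nagy} disproved. Wynne and Nagy \cite{wynne} established C) for the $h$--depth on Hilbert spaces, by recognizing it as a kernel mean embedding. A positive result for the spatial depth is announced in \cite{spatial}.

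Our subject is the spherical depth of Elmore, Hettmansperger and Xuan \cite{elmore}. Fraiman, Gamboa and Moreno \cite{fgm} carried it over to Riemannian manifolds and to functional data analysis (FDA), under the name DCOPS. Let $X_1,X_2$ be independent with law $P$ on a Hilbert space $\HH$, and let $B_{X_1X_2}$ be the closed ball having the segment between them as a diameter. The depth of $x\in\HH$ is
\begin{equation}\label{def}
BD_P(x):=\PP\left(x\in B_{X_1X_2}\right)=\PP\left(\langle X_1-x,X_2-x\rangle\le0\right).
\end{equation}
The consistency results of \cite{fgm} concern the estimation of $BD_P$ from a sample, both in $\R^k$ and for FDA. It is natural to ask how much one has then learned about $P$. On the line $BD_P=2F(1-F)$ when the distribution function $F$ is continuous, and $F$ can be read off from this. We know of no result on C) for DCOPS in any higher dimension. The depth is quadratic in $P$, so the theory of mean embeddings does not apply to it, and it is not a function of the half--space depth.

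Since \eqref{def} involves only two observations, one might expect it to retain less information as the dimension grows. We show that C) fails in $\R^k$ for every $k\ge2$, but that it holds in infinite dimension under a mild condition on just one of the two laws. For the usual models of FDA this condition requires no moments.

Both results use ideas from integral geometry. The positive one rests on the Fourier--Hankel identity for circles centered on a line, known from \cite{fawcett,andersson}. The counterexamples are related to the classical null functions of the exterior and dual Radon transforms, see \cite{quinto,helgason}. In our problem the transform carries a weight that depends on the distribution itself, and the null function has to be dominated by the density. Meeting these two requirements together is the main difficulty.

Section \ref{setup} fixes the notation and the conditions. Subsection \ref{fda} treats functional data, and Subsection \ref{euc} the Euclidean case. Section \ref{plane} contains the explicit planar example. The longer proofs are collected in the Appendix.

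\section{Random balls in a Hilbert space}\label{setup}

\subsection{The setup}

Throughout, $\HH$ is a real separable Hilbert space, and a distribution is a Borel probability measure on it. The center and the radius of $B_{X_1X_2}$ are
\[
M:=\frac{X_1+X_2}{2},\qquad R:=\frac{\|X_1-X_2\|}{2},
\]
so that $BD_P(x)=\PP(\|x-M\|\le R)$. We write $\EE_P$ when the law of the $X_i$ has to be specified, and $\EE[Z;A]$ for the integral of $Z$ over the event $A$. The Bessel function $J_0$ enters through the formula $\EE e^{i\langle\zeta,U\rangle}=J_0(\|\zeta\|)$, $\zeta\in\R^2$. Here and below $U$ is uniform on the unit circle and independent of everything else.

\subsection{Two conditions on the radius}

Either of the following conditions on $P$ will be sufficient.

\medskip
\textbf{Condition SB} (small balls). For every integer $N$,
\[
\liminf_{r\to0^+}\,r^{-N}\,\PP(0<R\le r)=0 .
\]

\textbf{Condition KR.} The density $\varphi$ of the absolutely continuous part of the law of $R$ satisfies
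\[
\int_0^\infty\frac{\log\varphi(r)}{1+r^2}\,dr=-\infty .
\]
The last integral is the one in Krein's criterion for the moment problem. Its positive part is always finite, because $\log^+\varphi\le\varphi$.

\begin{remark}
Condition \textbf{SB} says that the data are infinite dimensional at small scales. It holds if, for each $N$, some orthogonal projection of $X_1$ of rank $N$ has a bounded density, since then $\PP(R\le r)\le C_Nr^N$. This covers Gaussian and Student processes of infinite rank, and infinite orthogonal expansions whose scores are independent with bounded densities. It also covers the sum of any of these and an arbitrary independent signal.
\end{remark}

\begin{remark}\label{remKR}
Condition \textbf{KR} holds for discrete laws, for which $\varphi=0$. It also holds if $\EE e^{c\|X_1\|}<\infty$ for some $c>0$. Indeed, in that case $\PP(R\ge n)\le Ce^{-cn}$, and Jensen's inequality gives $\int_n^{n+1}\log\varphi\le\log C-cn$.
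\end{remark}

\section{The characterization property of DCOPS}

\subsection{A characterization result for FDA}\label{fda}

We first describe information that the depth carries for every distribution, provided that there is room to move away from the data in a new direction.

\begin{theorem}\label{transform}
Let $P$ and $Q$ be distributions on $\HH$. Assume that either
\begin{enumerate}[label=(\roman*)]
\item $\dim\HH=\infty$, and $BD_P=BD_Q$ on a dense subset of $\HH$; or
\item $P$ and $Q$ are carried by the same proper closed subspace of $\HH$, and $BD_P=BD_Q$ on $\HH$.
\end{enumerate}
Then $R$ has the same law under $P$ and $Q$. Moreover, for all $\xi\in\HH$ and $\rho\ge\|\xi\|$,
\begin{equation}\label{cone}
\EE_P\big[e^{i\langle\xi,M\rangle}J_0(\rho R);R>0\big]
=\EE_Q\big[e^{i\langle\xi,M\rangle}J_0(\rho R);R>0\big].
\end{equation}
\end{theorem}

The frequencies $\rho<\|\xi\|$ are missing from \eqref{cone}. Each of our two conditions allows us to recover them.

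\begin{theorem}[Characterization]\label{char}
Let $P$ satisfy \textbf{SB} or \textbf{KR}, and let $Q$ be any distribution with $BD_Q=BD_P$ on $\HH$. If $\dim\HH=\infty$, or if $P$ and $Q$ are carried by the same proper closed subspace, then $Q=P$.

When $\dim\HH=\infty$ and $P$ has no atoms, it is enough that the two depths agree on a dense set.
\end{theorem}

For condition \textbf{KR} the proof uses the following classical fact, see \cite{koosis}, Chapter III.

\begin{theorem}[Logarithmic integral]\label{logint}
If $g\not\equiv0$ is an entire function of exponential type that is bounded on the real line, then $\int_\R\big|\log|g(r)|\big|\,(1+r^2)^{-1}dr<\infty$.
\end{theorem}

Theorem \ref{char} has two direct consequences. For the first, note that a set of full measure is dense in the support. For the second, note that the image of $P$ under a surjective isometry $T$ has depth $BD_P\circ T^{-1}$.

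\begin{corollary}[DD--plots]\label{cordd}
Let $\dim\HH=\infty$. Let $P$ have full support and no atoms, and satisfy \textbf{SB} or \textbf{KR}. If $BD_P=BD_Q$ holds $P$--almost surely, then $Q=P$.
\end{corollary}

\begin{corollary}[Symmetry]\label{corsym}
Let $\dim\HH=\infty$, and let $P$ satisfy \textbf{SB} or \textbf{KR}. A surjective isometry of $\HH$ preserves $BD_P$ if and only if it preserves $P$.
\end{corollary}

\subsection{The Euclidean case}\label{euc}

In finite dimension a symmetric depth function may come from an asymmetric law.

\begin{theorem}\label{counter}
Let $k\ge2$ and $N\ge1$ be integers. There is a random vector $X$ in $\R^k$, with a positive $C^\infty$ density and $\EE\|X\|^N<\infty$, such that $X$ and $-X$ have different laws and the same DCOPS at every point of $\R^k$. The law of $X$ can be chosen arbitrarily close in total variation to the standard normal law.
\end{theorem}

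To construct $X$ we polarize \eqref{def}. For $f,h\in L^1(\R^k)$ put
\[
\Lambda(f,h)(x):=\iint_{\langle y-x,\,z-x\rangle\le0}f(y)h(z)\,dy\,dz .
\]
This form is bilinear and symmetric. If $|h|\le f$, $\int h=0$ and $c=\int f>0$, then the laws $P_\pm$ with densities $(f\pm h)/c$ satisfy
\begin{equation}\label{polar}
BD_{P_+}-BD_{P_-}=4c^{-2}\Lambda(f,h).
\end{equation}
We therefore look for a nonzero $h$, dominated by $f$, with $\Lambda(f,h)\equiv0$. When $f$ is a normal scale mixture, $\Lambda(f,h)$ can be written in terms of
\[
H(\omega,p):=\int_{\langle z,\omega\rangle\ge p}h(z)\,dz,
\qquad
w(p):=e^{-p^2}\int_0^\infty t^{k-1}e^{-t^2}\sinh(2tp)\,dt,
\]
where $\omega\in S^{k-1}$ and $p\in\R$.

\begin{lemma}\label{mix}
Let $f(y)=\int a^{k/2}e^{-a\|y\|^2}\mu(da)$, with $\mu$ a finite measure on $(0,\infty)$. Let $h\in L^1(\R^k)$ and $\int h=0$. Then, with $p=\langle x,\omega\rangle$,
\begin{equation}\label{mixf}
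\Lambda(f,h)(x)=\int\mu(da)\int_{S^{k-1}}e^{-a(\|x\|^2-p^2)}\,w(\sqrt a\,p)\,H(\omega,p)\,d\omega .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=x-t\omega$ with $t>0$. The constraint on $z$ becomes $\langle z,\omega\rangle\ge p$, so the integral in $z$ equals $H(\omega,p)$. The radial integral is
\[
\int_0^\infty a^{k/2}e^{-a\|x-t\omega\|^2}t^{k-1}dt
=e^{-a\|x\|^2}\int_0^\infty t^{k-1}e^{-t^2}e^{2t\sqrt a\,p}\,dt .
\]
Since $\int h=0$, we have $H(-\omega,-p)=-H(\omega,p)$. Averaging over $\pm\omega$ thus replaces the last exponential by $\sinh(2t\sqrt a\,p)$.
\end{proof}

For a single normal density, \eqref{mixf} vanishes whenever $e^{ap^2}w(\sqrt a\,p)H(\omega,p)$ is a spherical harmonic in $\omega$ times a polynomial in $p$ of lower degree. The resulting functions $h$ decay only polynomially, so $f$ does not dominate them. In the Appendix we add a small heavy tailed component to $f$ and show that these solutions persist.

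\section{An explicit example in the plane}\label{plane}

The laws in Theorem \ref{counter} have polynomial tails. The next example shows that light tails do not restore C), so the hypothesis on the ambient space in Theorem \ref{char} cannot be dropped. Put $\alpha:=1/(e^{2\pi}-1)$, and for $0<t<1$ define
\begin{align*}
m(t)&:=\big(t(1-t)\big)^{-3/4},&
n(t)&:=m(t)\sin\Big(\frac12\log\frac{1-t}{t}\Big),\\
n_1(t)&:=\int_0^tn(s)\,ds,&
n_2(t)&:=\int_0^t(\alpha+s)^{-3/2}n_1(s)\,ds .
\end{align*}
For $y=(y_1,y_2)\in\R^2$ let
\begin{align*}
f(y)&:=\int_0^1(\alpha+t)^{1/2}e^{-(\alpha+t)\|y\|^2}m(t)\,dt,\\
h(y)&:=(y_1^4-6y_1^2y_2^2+y_2^4)\int_0^1(\alpha+t)^3e^{-(\alpha+t)\|y\|^2}n_2(t)\,dt .
\end{align*}

\begin{theorem}\label{planar}
For all small $\varepsilon>0$ the functions $f\pm\varepsilon h$ are positive, real analytic and $O(e^{-\alpha\|y\|^2})$. After normalization they are the densities of two different laws $P_\pm$ with $BD_{P_+}=BD_{P_-}$ on $\R^2$.
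\end{theorem}

By Remark \ref{remKR} both laws satisfy \textbf{KR}. If we regard them as laws on $\R^2\times\{0\}\subset\R^3$, their depths still agree on that plane. By Theorem \ref{char} they must differ at some point off the plane.

\section{Concluding remarks}

\begin{itemize}
\item In $\R^k$, $k\ge2$, the population DD--plot based on DCOPS can lie on the diagonal for two different smooth laws. Likewise, the symmetry of the depth does not imply the symmetry of the data.
\item For the usual models of FDA with full support, Corollaries \ref{cordd} and \ref{corsym} exclude both phenomena. In infinite dimension DCOPS also determines the law of the distance between two observations, for every distribution.
\item We do not know whether Theorem \ref{char} holds with no condition on $P$. In a counterexample both laws would have to be heavy tailed and, in the sense of \textbf{SB}, finite dimensional at small scales.
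\item We also leave open property C) for compactly supported laws in $\R^k$, for light tailed laws when $k\ge3$, and on curved manifolds.
\end{itemize}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{enumerate}[label=(\Alph*),wide]

\item \textbf{Proof of Theorem \ref{transform}.}

We call a quantity \emph{identified} if it is the same under $P$ and under $Q$. Let $\HH_0$ be $\HH$ in case (i), and the given subspace in case (ii). We may assume that $\HH_0\ne\{0\}$. For $x\in\HH_0$ put $Z(x):=R^2-\|x-M\|^2$.

\emph{Step 1: the law of $Z(x)$ on $(0,\infty)$ is identified.}
In case (ii), take a unit vector $e\perp\HH_0$. Then $BD(x+\sqrt t\,e)=\PP(Z(x)\ge t)$ for all $t>0$.

In case (i), let $t>0$ be an atom of $Z(x)$ under neither law. Take an orthonormal sequence $(e_n)$, and points $x_n$ at which the depths agree, with $\|x_n-x-\sqrt t\,e_n\|\to0$. Since $e_n\to0$ weakly, we have $\|x_n-M\|^2\to\|x-M\|^2+t$ pointwise. By dominated convergence, $BD(x_n)\to\PP(Z(x)\ge t)$ under both laws. Only countably many $t$ were excluded, so the claim follows.

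\emph{Step 2: a one dimensional statement.}
Let $T$ and $S$ be real functions of $(X_1,X_2)$. Suppose that, for every $u\in\R$, the law of $S-(u-T)^2$ on $(0,\infty)$ is identified. We claim that
\begin{equation}\label{oned}
\EE\big[e^{i\tau T}J_0(\rho\sqrt S);S>0\big]\ \text{ is identified whenever }\rho\ge|\tau| .
\end{equation}
Put $\sigma=(\rho^2-\tau^2)^{1/2}$. Let $\phi(z)=\cos(\sigma\sqrt z)/\sqrt z$ for $z>0$, and $\phi(z)=0$ for $z\le0$. When $S>0$, the substitution $u=T+\sqrt S\cos\theta$ gives
\begin{align*}
\int_\R e^{i\tau u}\phi\big(S-(u-T)^2\big)\,du
&=e^{i\tau T}\int_0^\pi e^{i\tau\sqrt S\cos\theta}\cos(\sigma\sqrt S\sin\theta)\,d\theta\\
&=\pi e^{i\tau T}J_0(\rho\sqrt S).
\end{align*}
The same substitution bounds the integral of the absolute value by $\pi$. When $S\le0$ the integrand vanishes. Taking expectations and using Fubini's theorem, we obtain \eqref{oned}.

For $\tau=0$, the expression in \eqref{oned} is the Fourier transform of the law of $\sqrt S\,U$ on the event $\{S>0\}$. Hence the law of $S$ on $(0,\infty)$ is identified as well.

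\emph{Step 3: removing the other coordinates.}
Projecting $\xi$ onto $\HH_0$ preserves $\langle\xi,M\rangle$ and does not increase $\|\xi\|$, so we may assume $\xi\in\HH_0$. Choose an orthonormal basis of $\HH_0$ in which $\xi=(\|\xi\|,0,0,\dots)$, and denote coordinates by $x_j$ and $M_j$. Put
\[
Z_n(x):=R^2-(x_1-M_1)^2-\sum_{j>n}(x_j-M_j)^2 .
\]
Then $Z_1=Z$ and $Z_n(x)=Z_{n+1}(x)-(x_{n+1}-M_{n+1})^2$, where $Z_{n+1}(x)$ does not depend on $x_{n+1}$. We apply Step 2 with $(T,S)=(M_{n+1},Z_{n+1}(x))$. By induction, the law of $Z_n(x)$ on $(0,\infty)$ is identified for all $n$ and $x$.

Now take $n=\dim\HH_0$ if this is finite. Otherwise let $n\to\infty$, testing against continuous functions with compact support in $(0,\infty)$. In both cases the law of $R^2-(x_1-M_1)^2$ on $(0,\infty)$ is identified for every $x_1\in\R$. A last application of Step 2, with $(T,S)=(M_1,R^2)$, proves \eqref{cone}. It also identifies the law of $R$ on $(0,\infty)$, and hence on $[0,\infty)$. \QEDB

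\item \textbf{Proof of Theorem \ref{char}.}

Fix $\xi\in\HH$ and define a finite, rotation invariant complex measure on $\R^2$ by
\[
\mu_\xi(A):=\EE_P\big[e^{i\langle\xi,M\rangle};R>0,\,RU\in A\big]
-\EE_Q\big[e^{i\langle\xi,M\rangle};R>0,\,RU\in A\big].
\]
By \eqref{cone}, its Fourier transform $\widehat\mu_\xi$ vanishes outside the disc of radius $\|\xi\|$. Thus $\mu_\xi$ has the density $v\mapsto g(\|v\|)$, where
\[
g(r)=\frac1{4\pi^2}\int_{\|\zeta\|\le\|\xi\|}e^{-ir\zeta_1}\,\widehat\mu_\xi(\zeta)\,d\zeta .
\]
The function $g$ is entire, of exponential type, and bounded on $\R$. Since $R$ has the same law under $P$ and $Q$, for every Borel set $A\subset(0,\infty)$ we have
\begin{equation}\label{dom}
\int_A2\pi r\,|g(r)|\,dr\le2\,\PP(R\in A).
\end{equation}

Suppose that $g\not\equiv0$. Then $|g(r)|\ge cr^j$ for small $r>0$, with some $c>0$ and some integer $j$. By \eqref{dom}, $\PP(0<R\le r)\ge c'r^{j+2}$ for small $r$, so \textbf{SB} fails. Inequality \eqref{dom} also gives $\varphi(r)\ge\pi r|g(r)|$ almost everywhere, so \textbf{KR} fails by Theorem \ref{logint}. This contradicts the hypothesis.

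Hence $\mu_\xi=0$ for every $\xi$. Characteristic functionals determine finite measures on $\HH$, so the law of $(M,R)$ on $\{R>0\}$ is identified.

If $P$ has no atoms, the event $\{R=0\}$ is null under $P$, and therefore under $Q$. In the general case we use the equality of the depths at every point. The identity
\[
BD_P(x)=\PP\big(R>0,\ \|x-M\|\le R\big)+P(\{x\})^2
\]
shows that $P(\{x\})=Q(\{x\})$ for all $x$. On $\{R=0\}$ the law of $M$ is $\sum_xP(\{x\})^2\delta_x$. So in both cases the whole law of $(M,R)$ is identified.

By the parallelogram law and independence,
\[
\Big(\int e^{-\|y-x\|^2}P(dy)\Big)^2=\EE_P\,e^{-2\|M-x\|^2-2R^2},\qquad x\in\HH .
\]
The integral on the left is positive, so it is identified. It is the Gaussian $h$--depth of \cite{wynne}, and it determines $P$. Indeed, after multiplication by $e^{\|x\|^2}$ it becomes the moment generating function of $e^{-\|y\|^2}P(dy)$ at $2x$. This function is finite everywhere, so it determines all one dimensional projections of that measure. \QEDB

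\item \textbf{Proof of Theorem \ref{counter}.}

Fix
\[
\beta:=N+\tfrac12,\qquad\ell:=2N+3,\qquad\nu:=\ell+\tfrac{k-1}2,
\]
and a nonzero real spherical harmonic $Y$ of degree $\ell$. In Lemma \ref{mix} we take
\[
\mu(da)=\delta_1(da)+\varepsilon\,a^{\beta/2-1}\mathbf 1_{(0,1/2)}(a)\,da,
\]
with $\varepsilon>0$ small. Then $f$ is smooth and radial, and it lies between two positive multiples of $(1+\|y\|)^{-k-\beta}$. We look for $h$ such that $H(\omega,p)=Y(\omega)\eta(p)$, with $\eta$ smooth and even.

\emph{Step 1: reduction to one variable.}
The formulas of Funk--Hecke and Rodrigues (see \cite{muller}) give, for smooth $g$ and $\theta\in S^{k-1}$,
\[
\int_{S^{k-1}}Y(\omega)\,g(r\langle\theta,\omega\rangle)\,d\omega
=c_{k,\ell}\,Y(\theta)\,r^\ell\int_{-1}^1g^{(\ell)}(ru)(1-u^2)^{\nu-1}du .
\]
Define
\[
G_a(p):=w(\sqrt a\,p)\eta(p),\qquad D_a:=\frac d{dp}+2ap,\qquad\gamma_a(s):=s^{\nu-1}e^{-as},
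\]
and $I_au(r):=\int_0^r\gamma_a(r^2-p^2)u(p)\,dp$. For $g=e^{ap^2}G_a$ we have $g^{(\ell)}=e^{ap^2}D_a^\ell G_a$, which is an even function. By \eqref{mixf}, $\Lambda(f,h)\equiv0$ as soon as
\begin{equation}\label{radial}
\int I_a\big[D_a^\ell G_a\big](r)\,\mu(da)=0\qquad\text{for all }r>0 .
\end{equation}

We now factor $I_a$ through $I_1$. In terms of Kummer's function, let
\[
b_a(s):=\nu(1-a)\,\Kum\big(1-\nu;2;-(1-a)s\big),\qquad c_a(s):=e^{-as}b_a(s).
\]
For large $\lambda$, termwise integration shows that the Laplace transform of $c_a$ is
\[
\sum_{j\ge1}\binom\nu j\Big(\frac{1-a}{\lambda+a}\Big)^j=\Big(\frac{\lambda+1}{\lambda+a}\Big)^\nu-1 .
\]
The Laplace transform of $\gamma_a$ is $\Gamma(\nu)(\lambda+a)^{-\nu}$, so $\gamma_a=\gamma_1+\gamma_1*c_a$ on $(0,\infty)$. By Fubini's theorem $I_a=I_1\mathcal C_a$, where
\[
\mathcal C_au(p):=u(p)+2p\int_0^pc_a(p^2-v^2)u(v)\,dv .
\]
Therefore \eqref{radial} follows from the equation
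\begin{equation}\label{main}
D_1^\ell(w\eta)+\varepsilon\,\mathcal K\eta=0,
\qquad\text{where}\quad
\mathcal K\eta:=\int_0^{1/2}\mathcal C_aD_a^\ell G_a\;a^{\beta/2-1}da .
\end{equation}

\emph{Step 2: function spaces.}
Write $p_*:=1+|p|$. We use the following fact (\cite{nist}, Section 13.2). For real $b,c$ with $c>\max(b,0)$,
\[
\Kum(b;c;-z)\sim\frac{\Gamma(c)}{\Gamma(c-b)}\,z^{-b}\qquad\text{as }z\to\infty,\ \text{uniformly in }|\arg z|\le\pi/3 .
\]
The derivative of $\Kum(b;c;\cdot)$ is $(b/c)\,\Kum(b+1;c+1;\cdot)$. Hence the $j$th derivative of the left side is $O(z_*^{-b-j})$ in the same sector. In particular, uniformly in $0<a\le1/2$,
\begin{equation}\label{bbound}
|b_a^{(j)}(s)|\le C_j\,s_*^{\nu-1-j},\qquad|\arg s|\le\pi/3 .
\end{equation}

Expanding the hyperbolic sine and using Kummer's transformation, we find
\[
w(p)=\Gamma\big(\tfrac{k+1}2\big)\,p\;\Kum\big(1-\tfrac k2;\tfrac32;-p^2\big).
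\]
So $w(p)/p$ is an even entire function, asymptotic to $\frac{\sqrt\pi}2p^{k-2}$ in $|\arg p|\le\pi/6$. By the definition of $w$, it is positive on $\R$. We can thus fix $0<\delta<\pi/6$ such that, on the star-shaped domain
\[
\Omega:=\{|p|<\delta\}\cup\{|\arg p|<\delta\}\cup\{|\arg(-p)|<\delta\},
\]
we have
\begin{equation}\label{wbound}
|w(p)|\ge C^{-1}|p|\,p_*^{k-2},\qquad|w^{(j)}(p)|\le C_j\,p_*^{k-1}\quad(j\ge0).
\end{equation}
In the two sectors $\operatorname{Re}p^2\ge|p|^2/2$. Integrals from $0$ to $p$ are taken along the segment.

Let $\mathcal S^\sigma_n$ be the real Banach space of the functions $g$ that are holomorphic on $\Omega$, real on $\R$, and have finite norm $\max_{j\le n}\sup_\Omega p_*^{-\sigma-j}|g^{(j)}(p)|$. We need three mapping properties.

\emph{(a) The operator $Vg(p):=\int_0^pe^{v^2-p^2}g(v)\,dv$ is a right inverse of $D_1$, reverses parity, and is bounded from $\mathcal S_n^\sigma$ to $\mathcal S_{n+1}^{\sigma-1}$.}
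The first two assertions are immediate. The bound on $Vg$ follows from
\[
\int_0^re^{-(r^2-v^2)/2}(1+v)^\sigma dv\le C(1+r)^{\sigma-1}.
\]
The bounds on its derivatives follow by induction from $(Vg)'=g-2pVg$.

\emph{(b) Division by $w$ is bounded from the odd part of $\mathcal S_\ell^\sigma$ to the even part of $\mathcal S_\ell^{\sigma-k+1}$.}
The quotient is holomorphic, because an odd function vanishes at $0$. For $|p|\ge\delta/4$ the bounds follow from \eqref{wbound} and the quotient rule. For $|p|<\delta/4$ they follow from Cauchy's formula on the circle $|p|=\delta/2$.

\emph{(c) The operator $\mathcal K$ is bounded from the even part of $\mathcal S_\ell^{-\beta}$ to the even part of $\mathcal S_0^{\sigma_0}$, where $\sigma_0:=k-1-\beta+\ell$.}
This is proved in the next step.

\emph{Step 3: proof of (c).}
Let $\eta$ be even and of norm at most $1$. The constants below do not depend on $\eta$ or on $a\in(0,1/2]$. By \eqref{wbound}, for $j\le\ell$,
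\begin{equation}\label{Gbound}
|G_a(p)|\le C(1+\sqrt a\,|p|)^{k-1}p_*^{-\beta},\qquad|D_a^jG_a(p)|\le Cp_*^{k-1-\beta+j}.
\end{equation}
Hence $\mathcal C_aD_a^\ell G_a$ is even, holomorphic, and bounded on bounded subsets of $\Omega$ uniformly in $a$. Its first term, $D_a^\ell G_a$, is $O(p_*^{\sigma_0})$. The measure $a^{\beta/2-1}da$ is finite on $(0,1/2)$, so it remains to estimate the second term for $r:=|p|\ge1$. That term is
\begin{equation}\label{term}
2p\,e^{-ap^2}\int_0^p\psi(v)\,\big(e^{av^2}G_a(v)\big)^{(\ell)}dv,\qquad\psi(v):=b_a(p^2-v^2).
\end{equation}
The derivative $\psi^{(j)}(v)$ is a linear combination of the functions $v^{j-2i}b_a^{(j-i)}(p^2-v^2)$, $0\le i\le j/2$. On the segment put $s:=|p^2-v^2|=r^2-|v|^2$. From \eqref{bbound} and $1+s\le2r^2$ we get
\[
|\psi^{(j)}(v)|\le Cr^j(1+s)^{\nu-1-j},\qquad j\le\ell .
\]

Integrate \eqref{term} by parts $\ell$ times. The boundary terms are odd functions of $v$, because $\psi$ is even, $G_a$ is odd and $\ell$ is odd. They therefore vanish at $v=0$. At $v=p$ they contribute $\pm2p\,\psi^{(j)}(p)\,D_a^{\ell-1-j}G_a(p)$ for $0\le j<\ell$, and each of these is $O(r^{\sigma_0})$ by \eqref{Gbound}. Since $\nu-1-\ell=(k-3)/2$, the remaining integral contributes at most
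\[
Cr^{\ell+1}(1+\sqrt a\,r)^{k-1}\int_0^re^{-as/2}(1+s)^{(k-3)/2}(1+v)^{-\beta}dv,\qquad s=r^2-v^2 .
\]
We split it into two parts.
\begin{itemize}
\item For $v\le r/2$ we have $3r^2/4\le s\le r^2$. This part is at most $Cr^{\ell+k-1}e^{-ar^2/4}$. Its integral against $a^{\beta/2-1}da$ is at most $Cr^{\ell+k-1-\beta}=Cr^{\sigma_0}$.
\item For $v\ge r/2$ we have $|dv|\le|ds|/r$. Since $k\ge2$,
\[
\int_0^{r^2}e^{-as/2}(1+s)^{(k-3)/2}ds\le C\min(r,a^{-1/2})^{k-1}.
\]
Also $(1+\sqrt a\,r)\min(r,a^{-1/2})\le2r$. So this part is at most $Cr^{\ell-\beta}r^{k-1}=Cr^{\sigma_0}$, uniformly in $a$.
\end{itemize}
This proves (c).

\emph{Step 4: solving \eqref{main}.}
By (a), (b) and (c), the operator $\mathcal T\eta:=(V^\ell\mathcal K\eta)/w$ is bounded on the even part of $\mathcal S_\ell^{-\beta}$. It does not depend on $\varepsilon$, so $\mathrm{Id}+\varepsilon\mathcal T$ is invertible for small $\varepsilon$. The $N+1$ functions
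\[
\eta_i(p):=\frac{p^{2i+1}e^{-p^2}}{w(p)},\qquad0\le i\le N,
\]
belong to that space and are linearly independent. They satisfy $D_1^\ell(w\eta_i)=0$, because $2i+1<\ell$.

Suppose that $\eta+\varepsilon\mathcal T\eta$ lies in the span of the $\eta_i$. Multiplying by $w$ and applying $D_1^\ell$ gives \eqref{main}. Such functions $\eta$ form a space of dimension $N+1$. We may therefore choose one, not identically zero, with
\begin{equation}\label{moments}
\int_\R p^j\eta(p)\,dp=0,\qquad0\le j<N .
\end{equation}
These integrals converge since $\beta>N$. By Cauchy's estimates, $|\eta^{(j)}(p)|\le C_jp_*^{-\beta-j}$ on the real line for every $j\ge0$.

\emph{Step 5: construction of $h$.}
We write $\widehat g(z)=\int e^{i\langle z,\xi\rangle}g(\xi)\,d\xi$, in the sense of distributions when necessary. We use the following standard estimate. Let $g$ be smooth on $\R^n\setminus\{0\}$ and let $\sigma>-n$. If $|\partial^\iota g(\xi)|\le C_\iota\|\xi\|^{\sigma-|\iota|}$ for all multi-indices $\iota$, then $\widehat g$ is smooth off the origin, and
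\begin{equation}\label{symbol}
|\partial^\iota\widehat g(z)|\le C'_\iota\|z\|^{-n-\sigma-|\iota|}.
\end{equation}
Indeed, take a smooth dyadic decomposition of $g$. By integration by parts, the piece at $\|\xi\|\approx2^j$ contributes $O\big(2^{j(n+\sigma+|\iota|)}(1+2^j\|z\|)^{-L}\big)$ for every $L$. Summing over $j\in\mathbb Z$ gives \eqref{symbol}.

By \eqref{moments}, the $N$-fold primitives of $\eta$ taken from $-\infty$ and from $+\infty$ coincide. This primitive $\chi$ satisfies $|\chi^{(j)}(p)|\le C_jp_*^{-1/2-j}$ for all $j$. Applying \eqref{symbol} to $\chi$, and using $\widehat\eta(t)=(-it)^N\widehat\chi(t)$, we get
\[
|\widehat\eta^{(j)}(t)|\le C_j|t|^{\beta-1-j},\qquad t\ne0 .
\]
Moreover $\widehat\eta$ is real and even. It is rapidly decreasing, since all derivatives of $\eta$ are integrable. Define $h$ by
\[
\widehat h(t\omega):=it\,\widehat\eta(t)\,Y(\omega),\qquad t\in\R,\ \omega\in S^{k-1},
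\]
which is consistent because $Y$ is odd. Then $h$ is real, odd, bounded, smooth and not identically zero. Estimate \eqref{symbol}, applied to $\widehat h$ with $\sigma=\beta$, gives
\[
|h(z)|\le C(1+\|z\|)^{-k-\beta}.
\]
In particular $h\in L^1$ and $\int h=0$. The projection of $h(z)\,dz$ on the direction $\omega$ has Fourier transform $t\mapsto\widehat h(t\omega)$, so its density is $-Y(\omega)\eta'$. Hence $H(\omega,p)=Y(\omega)\eta(p)$, and Step 1 gives $\Lambda(f,h)\equiv0$.

Multiply $h$ by a small constant so that $|h|\le f/2$, and let $X$ have density proportional to $f+h$. Then $-X$ has density proportional to $f-h$, and the two depths agree by \eqref{polar}. Since $\beta>N$, we have $\EE\|X\|^N<\infty$. As $\varepsilon$ and $\|h\|_1$ tend to $0$, the law of $X$ tends in total variation to the law with density $\pi^{-k/2}e^{-\|y\|^2}$. Replacing $X$ by $\sqrt2\,X$ preserves the equality of the depths and completes the proof. \QEDB

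\item \textbf{Proof of Theorem \ref{planar}.}

We write $a=\alpha+t$ and $r=\|y\|$. From $|n_1(t)|\le Ct^{1/4}$ we get $|n_2(t)|\le Ct^{5/4}$. Together with $m(t)\ge t^{-3/4}$, this gives
\[
|h(y)|\le Cr^4(1+r)^{-9/2}e^{-\alpha r^2},\qquad
C^{-1}(1+r)^{-1/2}e^{-\alpha r^2}\le f(y)\le Ce^{-\alpha r^2}.
\]
Thus $|h|\le C'f$. Both functions are real analytic. We have $\int h=0$ by angular integration, and $h\not\equiv0$ by uniqueness of the Laplace transform. By \eqref{polar} it remains to prove that $\Lambda(f,h)\equiv0$.

\emph{Step 1: two beta integrals.}
Put $g_\theta(z):=z^{-\theta}(z+1)^{\theta-1/2}$. For $z>0$ and $0<\operatorname{Re}\theta<1/2$, Euler's integral gives
\[
\int_0^1t^{-1/2-\theta}(1-t)^{\theta-1}(z+t)^{-1/2}dt
=\frac{\Gamma(\theta)\Gamma(\frac12-\theta)}{\sqrt\pi}\,g_\theta(z).
\]
We use this for $\theta=\frac14$ and for $\theta=\theta_0:=\frac14+\frac i2$. In both cases $\frac12-\theta=\bar\theta$, so the constant is positive. Therefore, with $c_1,c_2>0$,
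\begin{equation}\label{beta}
\int_0^1\frac{m(t)\,dt}{\sqrt{z+t}}=c_1\,g_{1/4}(z),\qquad
\int_0^1\frac{n(t)\,dt}{\sqrt{z+t}}=c_2\operatorname{Im}g_{\theta_0}(z).
\end{equation}
Here $\operatorname{Im}g_{\theta_0}(z)=g_{1/4}(z)\sin\big(\frac12\log(1+1/z)\big)$, which vanishes at $z=\alpha$.

Since $n(1-t)=-n(t)$, we have $n_1(1)=0$. An integration by parts then gives $n_2(1)=2\int_0^1a^{-1/2}n(t)\,dt=0$.

\emph{Step 2: the half-plane integrals of $h$.}
Let $\omega=(\cos\phi,\sin\phi)$, and write $y_1+iy_2=e^{i\phi}(p+iq)$. Integrating $\operatorname{Re}(y_1+iy_2)^4\,e^{-a\|y\|^2}$ in $q$ gives
\[
\cos4\phi\,\sqrt{\frac\pi a}\,\Big(p^4-\frac{3p^2}a+\frac3{4a^2}\Big)e^{-ap^2}.
\]
The integral of this expression from $p$ to $\infty$ is
\[
\frac{\sqrt\pi}2\cos4\phi\;a^{-5/2}\Big(ap^3-\frac32p\Big)e^{-ap^2}
=-\frac{\sqrt\pi}2\cos4\phi\;a^{-3}p\,\frac\partial{\partial a}\big(a^{3/2}e^{-ap^2}\big).
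\]
We multiply by $a^3n_2(t)$ and integrate by parts twice in $t$. By Step 1 there are no boundary terms, and we find
\[
p\,H(\omega,p)=\frac{\sqrt\pi}2\cos4\phi\;p^2\int_0^1e^{-ap^2}n_1(t)\,dt
=\frac{\sqrt\pi}2\cos4\phi\;\kappa(p),
\]
where $\kappa(p):=\int_0^1e^{-ap^2}n(t)\,dt$.

\emph{Step 3: vanishing of $\Lambda(f,h)$.}
Let $\varrho(q):=\int_0^1e^{-aq^2}m(t)\,dt$. For $k=2$ we have $w(p)=\frac{\sqrt\pi}2p$, and $f$ corresponds to $\mu(da)=a^{-1/2}m(t)\,dt$ in Lemma \ref{mix}. Since $\varrho$ is even, \eqref{mixf} at $x=(r\cos\vartheta,r\sin\vartheta)$ becomes
\[
\Lambda(f,h)(x)=\frac\pi4\cos4\vartheta\;L(r),\qquad
L(r):=\int_0^{2\pi}\cos4\phi\;\kappa(r\cos\phi)\,\varrho(r\sin\phi)\,d\phi .
\]
For $\lambda>0$ put $A(\lambda):=\int_\R e^{-\lambda p^2}\kappa(p)\,dp$ and $B(\lambda):=\int_\R e^{-\lambda q^2}\varrho(q)\,dq$. With $(p,q)=(r\cos\phi,r\sin\phi)$ we have $r^4\cos4\phi=p^4-6p^2q^2+q^4$. Hence
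\begin{equation}\label{lap}
\int_0^\infty r^5e^{-\lambda r^2}L(r)\,dr=A''B-6A'B'+AB'' .
\end{equation}
By \eqref{beta}, $A$ and $B$ are constant multiples of $\operatorname{Im}g_{\theta_0}(z)$ and $g_{1/4}(z)$, where $z=\lambda+\alpha$. With $\Delta=1/(z(z+1))$ and $v=1/(z+1)$, we compute
\[
\frac{g_\theta'}{g_\theta}=-\theta\Delta-\frac v2,\qquad
\frac{g_\theta''}{g_\theta}=(\theta^2+\theta)\Delta^2+3\theta\Delta v+\frac34v^2 .
\]
It follows that
\[
g_\theta''\,g_{1/4}-6\,g_\theta'\,g_{1/4}'+g_\theta\,g_{1/4}''
=\Big[\big(\theta-\tfrac14\big)^2+\tfrac14\Big]\Delta^2\,g_\theta\,g_{1/4},
\]
which is zero for $\theta=\theta_0$. Taking imaginary parts, we see that \eqref{lap} vanishes for every $\lambda>0$. As $L$ is bounded and continuous, $L\equiv0$. \QEDB

\end{enumerate}

\end{document}
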